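# Reflected UAS: Sharp Convergence Rates and a Stochastic Lift of the Reflected ODE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Reflected UAS, a softmax routing rule for heterogeneous exponential servers, under subcritical load. Subedi proved that its reflected ODE converges to a boundary equilibrium and left open how this ODE relates to the queue-length Markov chain (CTMC). We find the exact worst-case exponential rate of the ODE when some server is saturated at equilibrium. Otherwise convergence takes finite time. We then show that the ODE governs the CTMC. Let $S$ be the set where the convex potential of the ODE is within one of its minimum, let $\sigma$ be its diameter, and let $T(x)$ be the time the ODE needs to reach $S$ from $x$. The worst-case exponential convergence rate of the CTMC has order exactly $\sigma^{-2}$, and its mixing time from any state $x$ is $T(x)+O(\sigma^2+\sigma\sqrt{T(x)})$. The constants depend on the service rates, the queue scalings and the mixing accuracy, but not on the load, the temperature or $x$. These two CTMC results hold for every additive-noise routing rule with a coercive potential.

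## 1 Introduction

A deterministic surrogate of a queueing system should predict where the system settles and how long that takes. For Reflected UAS, Subedi [14, Theorem 3.7] proved that under subcritical load every trajectory of the reflected ODE tends to a unique boundary equilibrium $q^*$. The same paper gives a separate Foster–Lyapunov inequality for the CTMC, and shows that a boundary term obstructs a direct lift through the potential $H$ of the ODE. It gives no convergence rate and does not connect the two processes. We strengthen its convergence theorem in both respects.

Our first result concerns the ODE. If some server is saturated at equilibrium, all trajectories converge exponentially, and the best common exponent solves a scalar equation. If no server is saturated, they reach $q^*$ in finite time.

Our second and main result, Theorem 6.1, concerns the CTMC. Let $\sigma$ be the diameter of $\{H\le\min H+1\}$, and let $T(x)$ be the time at which the ODE started at $x$ enters this set. The stationary law has spread of order $\sigma$ around $q^*$, up to the lattice spacing. The relaxation time has order $\sigma^2$, and
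$$
|t_{\rm mix}(x,\varepsilon)-T(x)|\le C_\varepsilon\bigl(\sigma^2+\sigma\sqrt{T(x)}\bigr).
$$
The service rates and queue scalings are fixed. The bounds are uniform over all subcritical loads, all other routing parameters and all initial states. They extend to any rule that minimizes scaled queue length plus independent-of-state noise, provided its potential is coercive. They also yield a cutoff criterion and identify the reflected ODE as a fluid limit.

The closest mixing result is that of Barbour, Brightwell and Luczak [1], which follows work of Barrera and Jara [2] on diffusions. It locates cutoff for density-dependent chains at an ODE hitting time. It assumes smooth rates, an interior equilibrium and a large scale parameter. Here the equilibrium is on the boundary, where the service rates are discontinuous, and no limit is taken. Fluid and diffusion limits for queues with discrete-choice arrivals are studied in [5]. For join-the-shortest-queue with two symmetric servers at load $\rho$, Ma and Maguluri [10] bound the distance to stationarity by $O((1-\rho)^{-3}/t)$. General sufficient conditions for cutoff appear in [13].

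The proof applies the generator to squared distances, as in the usual analysis of stochastic subgradient methods. The boundary term then has a favorable sign. We combine this with a smoothing estimate and two lower bounds, all of which use only the randomness of the services. No lower bound on the routing probabilities is therefore needed.

Section 2 sets up the model and Section 3 treats the ODE. Sections 4 and 5 prove upper and lower bounds for the CTMC, and Section 6 assembles the lift.

## 2 Model and Main Questions

Jobs arrive in a Poisson stream of rate $\lambda>0$ to $N$ parallel exponential servers with rates $\mu_i>0$. Put $\Lambda=\sum_i\mu_i$. An arrival that sees state $x$ joins queue $i$ with probability $p_i(x)$. The queue-length process $Q$ on $\mathbb Z_+^N$ has semigroup $P_t$ and generator
$$
\mathcal Lf(x)=\lambda\sum_i p_i(x)[f(x+e_i)-f(x)]+\sum_{i:x_i>0}\mu_i[f(x-e_i)-f(x)].
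$$

### 2.1 Routing Laws

Reflected UAS has parameters $\alpha,\beta>0$, $\gamma\in\mathbb R$ and $c\ge0$. With $d_i=\mu_i^\beta$, it uses
$$
p_i(q)=\frac{w_i(q)}{W(q)},\qquad w_i(q)=\mu_i^\gamma e^{-\alpha(q_i+c)/d_i},\qquad W=\sum_jw_j .
$$

More generally, fix scalings $d_i>0$. In a *score rule*, arrivals carry i.i.d. marks, independent of the arrival and service processes. A mark consists of a vector $\xi\in(-\infty,\infty]^N$ with at least one finite entry, and an ordering of the servers for breaking ties. Its law is arbitrary. The job joins the server $J(q)$ that minimizes $q_i/d_i+\xi_i$.

Reflected UAS is the score rule with $\xi_i=c/d_i-(\gamma\log\mu_i+G_i)/\alpha$, where the $G_i$ are independent standard Gumbel variables. Shortest-expected-delay routing has deterministic $\xi$. Rules that sample servers put $\xi_i=\infty$ at the unsampled ones.

### 2.2 Deterministic Surrogate

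Write $F=\lambda p-\mu$ and $\langle u,v\rangle=\sum_iu_iv_i/d_i$, with norm $\|\cdot\|$. The standard potential of random-utility models [11] takes the form
$$
H(q)=\sum_i\frac{\mu_iq_i}{d_i}-\lambda\,\mathbb E\Bigl[\min_i\Bigl(\frac{q_i}{d_i}+\xi_i\Bigr)-\min_i\xi_i\Bigr].
$$
It is finite and convex on $\mathbb R^N$. For Reflected UAS,
$$
H(q)=\sum_i\frac{\mu_iq_i}{d_i}+\frac\lambda\alpha\log\frac{W(q)}{W(0)},\tag{1}
$$
which is the potential of [14] up to a constant.

**Standing assumption.** $H$ is coercive on $\mathbb R_+^N$.

This forces $\lambda<\Lambda$, because $H(q+sd)=H(q)+s(\Lambda-\lambda)$. If all $\xi_i$ are finite, as for Reflected UAS, then $\lambda<\Lambda$ is also sufficient. Indeed, for nonzero $q\ge0$, dominated convergence gives $H(sq)/s\to\sum_i\mu_iq_i/d_i-\lambda\min_iq_i/d_i>0$ as $s\to\infty$.

The surrogate is the subgradient flow of $H$ on the orthant. By [4, Chapter III], each $x\in\mathbb R_+^N$ is the starting point of a unique Lipschitz path $q(\cdot)$ in the orthant such that, for almost every $t$,
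$$
\langle\dot q(t),q(t)-z\rangle\le H(z)-H(q(t))\qquad\text{for all }z\in\mathbb R_+^N.\tag{2}
$$
The flow is nonexpansive, and $H(q(t))$ is nonincreasing. For Reflected UAS it is the reflected ODE
$$
\dot q=F(q)+\dot y,\qquad \dot y_i\ge0,\qquad q_i\dot y_i=0,
$$
since $-F$ is the gradient of $H$ for our inner product and $\langle\dot y,q-z\rangle\le0$.

Let $q^*$ minimize $H$ on the orthant, put $H^*=H(q^*)$, and define
$$
S=\{q\in\mathbb R_+^N:H(q)\le H^*+1\},\qquad \sigma=\operatorname{diam}S,\qquad T(x)=\inf\{t\ge0:q(t)\in S\}.
$$

### 2.3 Questions and Conventions

We ask how fast $q(t)$ converges, and what this implies for
$$
\Delta_x(t)=\|P_t(x,\cdot)-\pi\|_{\rm TV},\qquad t_{\rm mix}(x,\varepsilon)=\inf\{t\ge0:\Delta_x(t)\le\varepsilon\}.
$$
Here $\pi$ is the stationary law, constructed in Proposition 4.4.

The letters $b$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors. **Unless stated otherwise, constants depend only on the vectors $\mu$ and $d$.** Since $\lambda<\Lambda$, the total jump rate is at most $2\Lambda$ and $H$ is $C$-Lipschitz. In particular, $\sigma\ge b$.

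## 3 Deterministic Reflected-ODE Theory

### 3.1 Structure of the Potential

**Proposition 3.1.** *For every score rule with coercive $H$, and all $x,z\in\mathbb R_+^N$:*

*(a) $\langle F(x),x-z\rangle\le H(z)-H(x)$.*

*(b) $H(x\wedge z)+H(x\vee z)\le H(x)+H(z)$.*

*(c) $H(x)-H^*\ge\|x-q^*\|/\sigma$ if $x\notin S$.*

*(d) $T(x)\le\sigma\|x-q^*\|$, and the trajectory from $x$ satisfies $\|q(T(x)-s)-q^*\|\ge s/\sigma$ for $0\le s\le T(x)$.*

*Proof.* Let $M(x)=\min_i(x_i/d_i+\xi_i)$ and $J=J(x)$. Then $M(z)-M(x)\le(z_J-x_J)/d_J$, and taking expectations gives (a). Part (b) follows from $M(x\wedge z)=M(x)\wedge M(z)$ and $M(x\vee z)\ge M(x)\vee M(z)$.

If $x\notin S$, the segment from $q^*$ to $x$ reaches level $H^*+1$ within distance $\sigma$ of $q^*$. Convexity gives (c). By (c) and (2) with $z=q^*$, the distance $\|q(t)-q^*\|$ decreases at rate at least $1/\sigma$ before time $T(x)$. This gives (d). $\square$

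### 3.2 Exact Convergence Rate

The rest of this section concerns Reflected UAS with $\lambda<\Lambda$. Put $\theta_i=\mu_i^{\gamma-1}e^{-\alpha c/d_i}$. By [14, Theorem 3.3 and Corollary 3.6], the equation $\lambda=\sum_i\mu_i\min\{1,\theta_i/K\}$ has a unique root $K^*>\min_i\theta_i$. The unique minimizer of $H$ is given by $q_i^*=(d_i/\alpha)(\log(\theta_i/K^*))_+$.

Define the spare capacities and the set of saturated servers by
$$
\delta_i=-F_i(q^*)=\mu_i(1-\theta_i/K^*)_+,\qquad A=\{i:\delta_i=0\}.
$$
Then $\delta_iq_i^*=0$ and $\sum_i\delta_i=\Lambda-\lambda$. Hence $A$ omits some server, and $\delta_+:=\min_{i\notin A}\delta_i>0$.

If $A\ne\emptyset$, then $\sum_{i\in A}\mu_i=\lambda\sum_{i\in A}p_i(q^*)<\lambda$. There is therefore a unique $\kappa\in(0,\min_{i\in A}\mu_i/d_i)$ with
$$
\sum_{i\in A}\frac{\mu_i^2}{\mu_i-\kappa d_i}=\lambda.\tag{3}
$$

We need two preliminary facts. The first is a curvature bound. For $q,z\in\mathbb R_+^N$, put $u_i=(q_i-z_i)/d_i$ and $\omega=\max_iu_i-\min_iu_i$. By (1), the second derivative of $s\mapsto H(z+s(q-z))$ equals $\lambda\alpha\operatorname{Var}_{p(z+s(q-z))}(u)$. Since $p(z+s(q-z))\ge e^{-\alpha\omega s}p(z)$, it is at least $\lambda\alpha e^{-\alpha\omega s}\operatorname{Var}_{p(z)}(u)$. For $a\ge0$,
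$$
\int_0^1e^{-as}\,ds\ge\frac1{1+a},\qquad\int_0^1(1-s)e^{-as}\,ds\ge\frac1{2(1+a)}.
$$
With $\mathcal E=\lambda\alpha\operatorname{Var}_{p(z)}(u)/(1+\alpha\omega)$, integration gives
$$
\langle F(z)-F(q),q-z\rangle\ge\mathcal E,\qquad H(q)-H(z)+\langle F(z),q-z\rangle\ge\mathcal E/2.\tag{4}
$$

The second fact is that the flow preserves coordinatewise order. For two trajectories $q$ and $\tilde q$, let $I=\{i:q_i>\tilde q_i\}$. On $I$ we have $\dot y_i=0$ and $w_i(q)\le w_i(\tilde q)$. Off $I$ we have $w_i(q)\ge w_i(\tilde q)$. So, almost everywhere,
$$
\frac d{dt}\sum_i(q_i-\tilde q_i)_+\le\lambda\sum_{i\in I}\bigl(p_i(q)-p_i(\tilde q)\bigr)\le0 .
$$

**Theorem 3.2.** *Consider Reflected UAS with $\lambda<\Lambda$, and let $r(t)=\|q(t)-q^*\|$. If $A=\emptyset$, then $r(t)\le(r(0)-b\delta_+t)_+$. If $A\ne\emptyset$, then with $L=C\alpha/\delta_+$,*
$$
r(t)e^{Lr(t)}\le r(0)e^{Lr(0)}e^{-\alpha\kappa t}\qquad(t\ge0).
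$$
*The exponent is exact: $\inf_te^{\alpha\kappa t}r(t)>0$ whenever $q(0)\ge q^*$ and $q_i(0)>q_i^*$ for some $i\in A$.*

*Proof.* Take $z=q^*$ in (4). Since $\langle\dot y,q-q^*\rangle\le0$,
$$
-r\dot r\ge\sum_i\delta_iu_i+\mathcal E,
$$
where $u_i\ge0$ off $A$. If $A=\emptyset$, the right side is at least $b\delta_+r$, which proves the first claim.

Let $A\ne\emptyset$. Suppose first that $u$ is supported on $A$. Cauchy–Schwarz and (3) give $(\sum_A\mu_iu_i)^2\le\lambda\sum_A(\mu_i-\kappa d_i)u_i^2$. Thus
$$
\lambda\operatorname{Var}_{p(q^*)}(u)=\sum_A\mu_iu_i^2-\frac1\lambda\Bigl(\sum_A\mu_iu_i\Bigr)^2\ge\kappa\sum_id_iu_i^2 .
$$
For general $u$, let $m=\max_{i\notin A}u_i$. The quadratic form $\lambda\operatorname{Var}_{p(q^*)}(u)-\kappa\sum_id_iu_i^2$ has coefficients bounded by $C$. Setting the coordinates off $A$ to zero therefore changes it by at most $Crm$. If the constant in $L$ is large enough, then $\alpha\omega\le Lr$ and
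$$
-r\dot r\ge\delta_+m+\frac{\alpha(\kappa r^2-Crm)}{1+Lr}\ge\frac{\alpha\kappa r^2}{1+Lr}.
$$
So $\log r+Lr$ decreases at rate at least $\alpha\kappa$ while $r>0$. This is the upper bound.

For exactness, put $h_i=\mu_i/(\mu_i-\kappa d_i)$ for $i\in A$. Then $\sum_A\mu_ih_i=\lambda$, $1\le h_i\le C$, and $\mu_i(h_i-1)=\kappa d_ih_i$. Let $v$ be supported on $A$, with $u_i=v_i/d_i$. For $i\in A$, Taylor's formula gives
$$
F_i(q^*+v)=-\alpha\mu_i\Bigl(u_i-\frac1\lambda\sum_A\mu_ju_j\Bigr)+O(\alpha^2\|v\|^2).
$$
Consequently
$$
\Bigl|\sum_Ah_iF_i(q^*+v)+\alpha\kappa\sum_Ah_iv_i\Bigr|\le C\alpha^2\|v\|^2.\tag{5}
$$
If $q(0)\ge q^*$, then $q(t)\ge q^*$ for all $t$. Lowering the coordinates off $A$ to zero can only decrease $F_i$ for $i\in A$. Hence $\ell=\sum_Ah_i(q_i-q_i^*)$ satisfies $\dot\ell\ge-\alpha\kappa\ell-C\alpha^2\ell^2$. Solving this inequality for $1/\ell$ gives
$$
\ell(t)\ge\frac{e^{-\alpha\kappa t}}{1/\ell(0)+C\alpha/\kappa}.\tag{6}
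$$
Finally, $r\ge b\ell$. $\square$

At the ten-server benchmark of [14], $A$ consists of the five fastest servers, and (3) gives $\alpha\kappa\approx3.35$.

### 3.3 Width of the Potential

**Proposition 3.3.** *For Reflected UAS, uniformly in $\alpha>0$ and $0<\lambda<\Lambda$,*
$$
\sigma\asymp\frac1{\Lambda-\lambda}+\frac1{\min_i\delta_i+\sqrt\alpha},
$$
*with constants depending on $(\mu,\beta,\gamma,c)$.*

*Proof.* Write $\eta=\Lambda-\lambda$. The lower bound follows from $H(q^*+sd)-H^*=\eta s$ and $H(q^*+sd_ie_i)-H^*\le\delta_is+\lambda\alpha s^2$.

For the upper bound, first let $\alpha\ge1$. Then $\log p_i(0)\ge-C\alpha$, so (1) gives
$$
H(q)\ge\sum_i\frac{\mu_iq_i}{d_i}-\lambda\min_i\frac{q_i}{d_i}-C\ge\frac\eta\Lambda\sum_i\frac{\mu_iq_i}{d_i}-C.
$$
Since $H\le H(0)+1=1$ on $S$, we obtain $\sigma\le C/\eta$.

Now let $\alpha<1$. The probability $p_i(q^*)$ is proportional to $\mu_i\min\{\theta_i,K^*\}$, and so is at least $b$. For $q\in S$, inequality (4) with $z=q^*$ gives
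$$
\sum_i\delta_i|u_i|\le1,\qquad\frac{\lambda\alpha\omega^2}{1+\alpha\omega}\le C.
$$
The first bound yields $\max_i|u_i|\le1/\min_i\delta_i$ and $\min_i|u_i|\le1/\eta$. If $\lambda<\mu_{\min}/2$, then $\min_i\delta_i\ge\mu_{\min}/2$, so $\sigma\le C\le C/\eta$. Otherwise the second bound yields $\omega\le C/\sqrt\alpha$, and
$$
\max_i|u_i|\le\min\Bigl\{\frac1{\min_i\delta_i},\ \frac1\eta+\frac C{\sqrt\alpha}\Bigr\}.\qquad\square
$$

## 4 Direct CTMC Drift Calculation

In this section and the next, the routing is any score rule with coercive $H$.

### 4.1 Centered Quadratic Drift

For $z\in\mathbb R_+^N$, let $V_z(x)=\|x-z\|^2$. Its increments are
$$
V_z(x\pm e_j)-V_z(x)=\frac{1\pm2(x_j-z_j)}{d_j}.\tag{7}
$$

**Proposition 4.1.** *For $x\in\mathbb Z_+^N$ and $z\in\mathbb R_+^N$,*
$$
\mathcal LV_z(x)\le C+2\langle F(x),x-z\rangle-2\sum_{j:x_j=0}\frac{\mu_jz_j}{d_j}.\tag{8}
$$
*In particular, for $z\in S$,*
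$$
\mathcal LV_z(x)\le C-2\sum_{j:x_j=0}\frac{\mu_jz_j}{d_j}.\tag{9}
$$
*If $Q(0)=q(0)=x$, then $\mathbb E_x\|Q(t)-q(t)\|^2\le Ct$.*

*Proof.* Insert (7) into the generator, and add and subtract the linear service terms at empty queues. This gives (8). By Proposition 3.1(a), the inner product in (8) is at most $H(z)-H(x)$, which is at most $1$ for $z\in S$. This gives (9).

By (2), $\partial_tV_{q(t)}(x)\le2(H(x)-H(q(t)))$. The potential terms cancel, so $(\partial_t+\mathcal L)V_{q(t)}\le C$. Dynkin's formula finishes the proof. It applies to all functions of at most exponential growth, because the jump rates are bounded. $\square$

The next step is the exponential drift argument of Hajek [8], with the scale made explicit.

**Proposition 4.2.** *Let $z(\cdot)$ be a Lipschitz path and let $s\ge b$. Suppose that, for all $x$ and almost all $t$,*
$$
(\partial_t+\mathcal L)V_{z(t)}(x)\le C-2\|x-z(t)\|/s.
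$$
*There are $a\in(0,1]$ and $B\ge1$, depending only on these constants and on $(\mu,d)$, such that $U_t=\exp\bigl(a\sqrt{1+V_{z(t)}/s^2}\bigr)$ satisfies*
$$
\mathbb E_xU_t(Q(t))\le e^{-at/(2s^2)}U_0(x)+B.\tag{10}
$$

*Proof.* Put $\psi=\sqrt{1+V_{z(t)}/s^2}$. Concavity of the square root and $\|x-z(t)\|/s\ge\psi-1$ give $(\partial_t+\mathcal L)\psi\le s^{-2}(-1+C/\psi)$. The jumps of $\psi$ are at most $C/s$, which is bounded. Hence
$$
(\partial_t+\mathcal L)U_t\le\frac a{s^2}U_t\Bigl(-1+\frac C\psi+Ca\Bigr).
$$
Choose $a$ with $Ca\le1/4$. Where $C/\psi>1/4$, the function $U_t$ is bounded. Thus $(\partial_t+\mathcal L)U_t\le-aU_t/(2s^2)+C/s^2$, which integrates to (10). $\square$

By (8) and Proposition 3.1(a,c), the hypothesis holds with $z\equiv q^*$ and $s=\sigma$. We write $U$ for the resulting function.

### 4.2 Smoothing by Service Completions

Give two copies of the chain, in states $x\le y$, the same arrival and the same mark. Let $j=J(x)$. If $x_j=y_j$, then $J(y)=j$. If $x_j<y_j$, then $x+e_j\le y$. In both cases the arrival preserves the order. A common potential service also preserves the order, and it cannot increase $|y-x|_1$. This coupling is standard for shortest-queue rules; see [9].

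Münch and Salez [12] obtain a $t^{-1/2}$ smoothing estimate for chains that admit such a nonexpansive coupling. Their constant involves the smallest positive transition probability, and softmax probabilities have infimum zero. We avoid this dependence by integrating by parts in the service processes, in the manner of Bismut [3].

**Proposition 4.3.** *For all $x,y\in\mathbb Z_+^N$ and $t>0$,*
$$
\|P_t(x,\cdot)-P_t(y,\cdot)\|_{\rm TV}\le\frac{|x-y|_1}{2\sqrt{\mu_{\min}t}}.
$$

*Proof.* By the triangle inequality we may take $y=x+e_i$. Run copies $X$ and $Y$ from $x$ and $y$ with common arrivals, marks and potential-service Poisson processes $\Pi_j$. Then $Y-X\in\{0,e_1,\dots,e_N\}$ at all times. The martingale
$$
Z_t=\sum_j\frac1{\mu_j}\int_0^t(Y_j-X_j)(s-)\,\bigl(d\Pi_j(s)-\mu_j\,ds\bigr)
$$
therefore satisfies $\mathbb EZ_t^2\le t/\mu_{\min}$.

Let $|f|\le1/2$ and $f_s=P_{t-s}f$. Both $f_s(X(s))$ and $f_s(Y(s))$ are bounded martingales in the joint filtration. When $Y-X=e_j$, a point of $\Pi_j$ moves $Y$ to the position that $X$ had just before. Computing the covariation of $f_s(Y(s))$ and $Z$ gives
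$$
\mathbb E[f(Y(t))Z_t]=\int_0^t\mathbb E\bigl[f_s(X(s))-f_s(Y(s))\bigr]ds=t\bigl(P_tf(x)-P_tf(y)\bigr).
$$
By Cauchy–Schwarz, the left side has absolute value at most $\frac12\sqrt{t/\mu_{\min}}$. Take the supremum over $f$. $\square$

**Proposition 4.4.** *The chain has a unique stationary law $\pi$. It satisfies $\pi(U)\le B$ and $\Delta_x(t)\le CU(x)e^{-bt/\sigma^2}$.*

*Proof.* By (10), the time averages of $P_t(x,\cdot)$ are tight. Any limit point $\pi$ is stationary and has $\pi(U)\le B$.

We follow the proof of Harris' theorem in [7]. Write $\Sigma=U(x)+U(y)$. If $\Sigma\le8B$, then $|x-y|_1\le C\sigma$. By (10) and Proposition 4.3, we can choose $\tau=C\sigma^2$ such that $P_\tau U\le U/4+B$, and such that $\|P_\tau(x,\cdot)-P_\tau(y,\cdot)\|_{\rm TV}\le1/2$ whenever $\Sigma\le8B$.

Let $\varrho(x,y)=\mathbf 1_{\{x\ne y\}}(8B+\Sigma)$, and couple $P_\tau(x,\cdot)$ and $P_\tau(y,\cdot)$ maximally. For $x\ne y$, the expected new value of $\varrho$ is at most $6B+\Sigma/4$ if $\Sigma\le8B$, and at most $10B+\Sigma/4$ otherwise. In each case this is at most $\frac34\varrho(x,y)$. Iterating with $y\sim\pi$ gives $\Delta_x(t)\le CU(x)(3/4)^{\lfloor t/\tau\rfloor}$. This also proves uniqueness. $\square$

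## 5 Matching Lower Bounds

### 5.1 Stationary Spread

**Proposition 5.1.** *Every ball $D$ of radius $h\ge1$ has $\pi(D)\le Ch/\sigma$.*

*Proof.* We may assume that $h/\sigma$ is below a small constant. Let $y$ be the center of $D$. Choose $z\in S$ with $R:=\|y-z\|\ge\sigma/2$, and then $j$ with $|y_j-z_j|\ge R\sqrt{d_j/N}$. Every $x\in D$ has $|x_j-z_j|\ge bR\ge1$.

Since $\pi(\mathcal LV_z)=0$, inequality (9) gives
$$
\pi(|\mathcal LV_z|)\le C,\qquad z_j\,\pi(x_j=0)\le C.
$$
If $D$ contains a point with $x_j=0$, then $z_j\ge bR$. So in all cases $\pi(D\cap\{x_j=0\})\le C/R$.

For $x\in D$, the values $V_z(x)$ and $V_z(x-e_j)$ differ by at least $bR$, by (7). They lie in a fixed interval $I$ of length at most $CRh$. Take a convex function $\varphi$ with $\varphi''=\mathbf 1_I$ and $|\varphi'|\le|I|$. In the expansion of $\mathcal L(\varphi\circ V_z)$, all second-order remainders are nonnegative. Keeping only the one from service $j$ on $D$ gives
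$$
0=\pi\bigl(\mathcal L(\varphi\circ V_z)\bigr)\ge-|I|\,\pi(|\mathcal LV_z|)+bR^2\,\pi(D\cap\{x_j>0\}).
$$
Thus $\pi(D\cap\{x_j>0\})\le Ch/R$. $\square$

### 5.2 Slow Relaxation

Let $\widehat S$ be the set of points of $\mathbb Z_+^N$ within sup-norm distance $1$ of $S$.

**Proposition 5.2.** *For all $t\ge0$, $\max_{x\in\widehat S}\Delta_x(t)\ge be^{-Ct/\sigma^2}$.*

*Proof.* It suffices to find $x^0,y^0\in\widehat S$ with
$$
\mathbb E_{y^0}|Q(t)|_1-\mathbb E_{x^0}|Q(t)|_1\ge b\sigma e^{-Ct/\sigma^2}.\tag{11}
$$
Indeed, by (10), $|Q(t)|_1-|q^*|_1$ has second moment at most $C\sigma^2$ from both starting points. Cauchy–Schwarz then bounds the left side of (11) by $C\sigma(\Delta_{x^0}(t)+\Delta_{y^0}(t))^{1/2}$.

If $\sigma$ is bounded by a constant, take $x^0=\lfloor q^*\rfloor$ and $y^0=x^0+e_1$. Under the order-preserving coupling of Section 4.2, no event occurs before time $t$ with probability at least $e^{-2\Lambda t}$. This gives (11). From now on, $\sigma$ exceeds a large constant.

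*Two ordered centers.* Choose $w\in S$ with $\|w-q^*\|\ge\sigma/2$. Put $z=w\wedge q^*$ and $z'=w\vee q^*$. Then $\|z'-z\|\ge\sigma/2$, and both points lie in $S$ by Proposition 3.1(b).

Let $g_j=(z'_j-z_j)/\sqrt{d_j}$ and $R_k=(\sigma/8)(8\sqrt N)^{-k}$. The intervals $(2R_{k+1},2R_k)$ for $0\le k\le N$ are disjoint, so one of them contains no $g_j$. The corresponding $R=R_k$ satisfies $b\sigma\le R\le\sigma/8$ and
$$
g_j<2R\quad\Longrightarrow\quad g_j\le\frac R{4\sqrt N}.\tag{12}
$$

*The coupling.* Start $X$ and $Y$ at $x^0=\lfloor z\rfloor$ and $y^0=\lfloor z'\rfloor$, with common arrivals and marks. At server $j$, use common potential services when $X_j=Y_j$ and independent ones when $X_j<Y_j$. This preserves $X\le Y$. Let $\widetilde{\mathcal L}$ be the joint generator, and put
$$
\Phi(x,y)=V_z(x)+V_{z'}(y),\qquad m=R^2-\Phi,\qquad\chi=m_+^2.
$$
By (9), $\widetilde{\mathcal L}\Phi\le C$.

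*A dichotomy.* We claim that if $R^2/2<\Phi<R^2$, then either $\widetilde{\mathcal L}\Phi\le0$, or some transition of rate at least $\mu_{\min}$ changes $\Phi$ by at least $bR$ in absolute value.

For some $j$, one of $(x_j-z_j)/\sqrt{d_j}$ and $(y_j-z'_j)/\sqrt{d_j}$ has absolute value at least $R/(2\sqrt N)$. If $x_j<y_j$, consider service $j$ in that copy alone. If $x_j=y_j$, then $g_j<2R$. By (12), the two quantities then have the same sign and absolute value at least $R/(4\sqrt N)$, and we consider the common service $j$.

If the queue concerned is nonempty, (7) gives the required change in $\Phi$. If it is empty, the $j$th coordinate of its center is at least $bR$, and (9) gives $\widetilde{\mathcal L}\Phi\le C-bR\le0$. This proves the claim.

*A subsolution.* We show that
$$
\widetilde{\mathcal L}\chi\ge-C\chi/R^2.\tag{13}
$$
This is clear when $m\le0$. For $m>0$, a jump of size $\zeta$ in $\Phi$ changes $\chi$ by at least $-2m\zeta+\min\{\zeta^2,m|\zeta|\}$. In particular,
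$$
\widetilde{\mathcal L}\chi\ge-2m\,\widetilde{\mathcal L}\Phi\ge-Cm.
$$
This gives (13) if $m\ge R^2/2$ or $\widetilde{\mathcal L}\Phi\le0$. In the remaining case the dichotomy gives
$$
\widetilde{\mathcal L}\chi\ge-Cm+bR\min\{R,m\}.
$$
For $m\le R$ the right side is nonnegative, since $R$ is large. For $m>R$ it is at least $-C'm^2/R^2$, by the arithmetic–geometric mean inequality. This proves (13).

*Conclusion.* Initially $\Phi\le C\le R^2/2$. Since $\chi\le R^4$, inequality (13) yields
$$
\mathbb P\bigl(\Phi(X(t),Y(t))<R^2\bigr)\ge\tfrac14e^{-Ct/R^2}.
$$
On this event $\|Y(t)-X(t)\|\ge\sigma/2-2R\ge\sigma/4$. As $Y\ge X$ always, (11) follows. $\square$

## 6 The Stochastic Lift

### 6.1 Global Convergence of the CTMC

**Theorem 6.1.** *Consider a score rule with coercive $H$; in particular, Reflected UAS with any parameters and $\lambda<\Lambda$. Let $Q(0)=q(0)=x\in\mathbb Z_+^N$. The following hold with constants depending only on $(\mu,d)$, and in (iv) also on $\varepsilon\in(0,1)$.*

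*(i) The unique stationary law satisfies*
$$
\mathbb E_\pi e^{b\|Q-q^*\|/\sigma}\le C,\qquad 1+\mathbb E_\pi\|Q-q^*\|\asymp\sigma.
$$

*(ii) For all $t\ge0$,*
$$
\Delta_x(t)\le C\exp\Bigl(\frac{\|x-q^*\|}\sigma-\frac{bt}{\sigma^2}\Bigr),\qquad\max_{y\in\widehat S}\Delta_y(t)\ge be^{-Ct/\sigma^2}.
$$

*(iii) The ODE approximates the chain uniformly in time:*
$$
\sup_{t\ge0}\mathbb E_x\|Q(t)-q(t)\|\le C\bigl(\sigma+\sqrt{T(x)}\bigr).
$$

*(iv) The mixing time satisfies*
$$
|t_{\rm mix}(x,\varepsilon)-T(x)|\le C_\varepsilon\bigl(\sigma^2+\sigma\sqrt{T(x)}\bigr),\qquad 1+t_{\rm mix}(x,\varepsilon)\asymp\sigma^2+T(x).
$$

*Proof.* The upper bounds in (i) and (ii) follow from Proposition 4.4. The lower bound in (ii) is Proposition 5.2. The lower bound in (i) is trivial for bounded $\sigma$. For large $\sigma$, apply Proposition 5.1 to a ball of radius $b\sigma$ about $q^*$.

Write $T=T(x)$ and $v=\sup_{t\le T}\mathbb E_x\|Q(t)-q(t)\|^2$. Proposition 4.1 gives $v\le CT$, which proves (iii) for $t\le T$. For $t\ge T$ we have $q(t)\in S$. Jensen's inequality and (10) give $\mathbb E_y\|Q(s)-q^*\|\le\|y-q^*\|+C\sigma$ for all $y$ and $s$. The Markov property at time $T$ completes (iii).

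For (iv), Chebyshev's inequality gives $\|Q(T)-q^*\|\le\sigma+\sqrt{2v/\varepsilon}$ with probability at least $1-\varepsilon/2$. By (ii) and the Markov property,
$$
\Delta_x(T+s)\le\frac\varepsilon2+C\exp\Bigl(\frac{\sqrt{2v/\varepsilon}}\sigma-\frac{bs}{\sigma^2}\Bigr).
$$
For $0<s\le T$, Proposition 3.1(d) gives $\|q(T-s)-q^*\|\ge s/\sigma$. Test the two laws on the ball of radius $s/(2\sigma)$ about $q^*$, using Chebyshev's inequality for $Q(T-s)$ and (i) for $\pi$. This gives
$$
\Delta_x(T-s)\ge1-\frac{4v\sigma^2}{s^2}-\frac{C\sigma^2}s.
$$
Take $s=C_\varepsilon(\sigma^2+\sigma\sqrt v)$. Since $\Delta_x$ is nonincreasing, and $t_{\rm mix}\ge T-s$ is trivial when $s>T$,
$$
|t_{\rm mix}(x,\varepsilon)-T|\le C_\varepsilon(\sigma^2+\sigma\sqrt v).\tag{14}
$$
This proves the first claim in (iv). It also gives $T/2-C_\varepsilon\sigma^2\le t_{\rm mix}(x,\varepsilon)\le C_\varepsilon(\sigma^2+T)$.

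It remains to show that $1+t_{\rm mix}(x,\varepsilon)\ge b_\varepsilon\sigma^2$, and we may assume that $\sigma$ is large. Test on the ball of radius $h\ge1$ about $q(t)$. Propositions 4.1 and 5.1 give
$$
\Delta_x(t)\ge1-Ct/h^2-Ch/\sigma.
$$
Choose $h$ a small multiple of $\sigma$, and then $t$ a small multiple of $h^2$. $\square$

**Remark 6.2.** The window in (iv) has the same form as the one known for birth-and-death chains [6]. A term of order $\sqrt{T(x)}$ is needed already for $N=1$. There $Q(t)$ is at least $x$ plus arrivals minus potential services. By the central limit theorem, $\Delta_x(T+M\sqrt T)$ stays bounded away from zero as $x\to\infty$, for each fixed $M$.

### 6.2 Cutoff and Fluid Limit

Consider a sequence of score rules and arrival rates with coercive potentials and a common $(\mu,d)$. Let $\mathcal X_n\supseteq\widehat S_n$ be finite sets of initial states. Let $T_n$ and $t_n(\varepsilon)$ be the maxima of $T(x)$ and $t_{\rm mix}(x,\varepsilon)$ over $\mathcal X_n$. The sequence has *cutoff* if $t_n(1-\varepsilon)/t_n(\varepsilon)\to1$ for every $\varepsilon\in(0,1/2)$.

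**Corollary 6.3.** *Such a sequence has cutoff if and only if $T_n/\sigma_n^2\to\infty$. In that case $t_n(\varepsilon)\sim T_n$.*

*Proof.* Sufficiency and the asymptotics follow from Theorem 6.1(iv). Suppose instead that $T_n/\sigma_n^2$ is bounded along a subsequence. There $t_n(1-\varepsilon)\le t_n(1/2)\le M\sigma_n^2$, with $M$ independent of $\varepsilon$. Part (ii) gives $t_n(\varepsilon)\ge C^{-1}\sigma_n^2\log(b/\varepsilon)$. For small $\varepsilon$ these bounds exclude cutoff. $\square$

At fixed $\alpha$, fluid scaling turns the softmax into a hard minimum [14, Section 5.1]. Scaling the temperature as well recovers the reflected ODE, uniformly in time.

**Corollary 6.4.** *Fix Reflected UAS with $\lambda<\Lambda$, and let $q(\cdot)$ be its trajectory from $x\in\mathbb R_+^N$. Let $Q^{(n)}$ have parameters $(\alpha/n,\beta,\gamma,nc)$ and start at $\lfloor nx\rfloor$. Then*
$$
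\sup_{t\ge0}\mathbb E\bigl\|n^{-1}Q^{(n)}(nt)-q(t)\bigr\|\to0.
$$

*Proof.* The $n$th potential is $nH(\cdot/n)$. Its trajectories are $n\tilde q(\cdot/n)$, where $\tilde q$ is a trajectory for $H$. Since the minimizer is unique, $\sigma_n/n=\operatorname{diam}\{H\le H^*+1/n\}\to0$. By Proposition 3.1(d), the entrance time from $\lfloor nx\rfloor$ is $O(n\sigma_n)=o(n^2)$. Apply Theorem 6.1(iii). Nonexpansiveness of the flow handles the rounding of $nx$. $\square$

### 6.3 An Explicit Mixing Time under Weak Feedback

Fix $(\mu,\beta,\gamma,c)$ and $\lambda<\Lambda$, and let $K_0$ solve $\lambda=\sum_i\min\{\mu_i,\mu_i^\gamma/K_0\}$. In this subsection, constants may depend on all these data and on $\varepsilon$.

**Corollary 6.5.** *Assume that $\mu_i^{\gamma-1}\ne K_0$ for every $i$, and that $A_0=\{i:\mu_i^{\gamma-1}>K_0\}$ is nonempty. Let $\kappa$ solve (3) with $A=A_0$. As $\alpha\downarrow0$, Reflected UAS started empty satisfies*
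$$
t_{\rm mix}(0,\varepsilon)=\frac{\log(1/\alpha)}{2\kappa\alpha}+O(1/\alpha).
$$

*Proof.* As $\alpha\downarrow0$, $\theta_i\to\mu_i^{\gamma-1}$. Also $K^*\to K_0$, because $K^*$ is monotone and homogeneous of degree one in $\theta$. For small $\alpha$ we therefore have $A=A_0$, $\delta_+\ge b$, and $q_i^*\asymp1/\alpha$ on $A$. Proposition 3.3 gives $\sigma\asymp\alpha^{-1/2}$.

Order preservation gives $0\le q(t)\le q^*$, so $p_i(q(t))\ge b$ for all $i$. For $j\notin A$ it also gives $q_j\equiv0$ and $\dot y_j=-F_j(q(t))\ge\delta_j$.

We first sharpen the tracking bound. Fix $j\notin A$, and put $u_i=(x_i-q_i(t))/d_i$. By (8) and (4) with $z=q(t)$,
$$
\begin{aligned}
(\partial_t+\mathcal L)V_{q(t)}(x)&\le C+2\langle F(x)-F(q(t))-\dot y,\ x-q(t)\rangle\\
&\le C-2\delta_ju_j-\frac{b\alpha\omega^2}{1+\alpha\omega}\\
&\le C-b\sqrt\alpha\,\|x-q(t)\|.
\end{aligned}
$$
The last step uses $\max_i|u_i|\le u_j+\omega$ and $\alpha\omega^2/(1+\alpha\omega)\ge\sqrt\alpha\,\omega-1$ for $\alpha\le1$. Proposition 4.2 now gives $\sup_t\mathbb E_0\|Q(t)-q(t)\|^2\le C/\alpha$. By (14), $t_{\rm mix}(0,\varepsilon)=T(0)+O(1/\alpha)$.

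It remains to compute $T(0)$. The vector $q(t)-q^*$ is supported on $A$, where $F(q^*)$ vanishes. Taylor's formula and Theorem 3.2, with $Lr(0)\le C$, give
$$
H(q(t))-H^*\le C\alpha r(t)^2\le C\alpha^{-1}e^{-2\alpha\kappa t}.
$$
Hence $T(0)\le\log(C/\alpha)/(2\kappa\alpha)$.

For the reverse bound, let $t_1$ be the time at which $r$ falls to $\frac12\min_{i\in A}q_i^*/\sqrt{d_i}$. After $t_1$, the coordinates in $A$ are positive, so their regulators are constant. By (5), $\ell=\sum_Ah_i(q_i^*-q_i)$ then satisfies (6) with time measured from $t_1$. Since $\ell\asymp r$ and $\ell(t_1)\ge b/\alpha$, we obtain $r(t)\ge b\alpha^{-1}e^{-\alpha\kappa t}$ for all $t$. Together with $r(T(0))\le\sigma\le C\alpha^{-1/2}$, this gives $T(0)\ge\log(b/\alpha)/(2\kappa\alpha)$. $\square$

## 7 Discussion and Scope

The potential of the reflected ODE determines the stationary spread, the relaxation time and the mixing time of the CTMC up to constants. When $T(x)$ is large compared with $\sigma^2$, it determines the mixing time to first order. The boundary term found in [14] arises from applying the generator to $H$ itself. For squared distances the corresponding term is nonpositive, and the lower bounds in Section 5 make use of it.

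The constants depend on $N$ through $(\mu,d)$, so the results do not cover many-server limits. The relaxation rate of the CTMC is determined only up to constants, and its lower bound on distance concerns the worst initial state in $\widehat S$. The exact ODE exponent and the formula for $\sigma$ are proved only for softmax routing. All stochastic results assume Poisson arrivals and exponential service times.
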